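# The worst-case cost of a wrong working correlation in sequential GEE with D-optimal subject selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized estimating equations (GEE) are popular because the sandwich variance keeps confidence sets valid when the working correlation is wrong. We determine how much of this protection survives adaptive subject selection in the sequential procedure of Chen, Wang and Chang (2019). Suppose that standard regularity conditions hold, that the model-based information per subject converges, and that the true covariance lies between $c$ and $c\kappa$ times the working covariance. Let the size of the confidence ellipsoid tend to zero, and then let the number $q$ of effective variables grow. The smallest critical value that guarantees coverage is asymptotic to $q\kappa\log\kappa/(\kappa-1)$, whereas the chi-square quantile is asymptotic to $q$. The worst case is attained by the procedure's own modified D-criterion, in specially constructed linear models with large clusters and correctly specified means and variances. In these models the coverage of the nominal ellipsoid tends to zero for any fixed $\kappa>1$. If $(\kappa-1)\sqrt q\to\gamma$, the worst-case coverage tends to $\Phi(z_\alpha-\gamma/\sqrt8)$.

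**Keywords:** Adaptive design; Generalized estimating equations; Sandwich estimator; Self-normalized martingale; Stopping time.

## 1. Introduction

In longitudinal studies the correlation among the responses of a subject is rarely known. The GEE method of Liang and Zeger (1986) replaces it by a working correlation and corrects the standard errors with a sandwich formula. Under random sampling, a poor working correlation costs efficiency but does not affect limiting coverage.

Chen, Wang and Chang (2019), hereafter CWC, combine GEE with variable selection, adaptive recruitment from a data pool, and a stopping rule that yields a confidence ellipsoid of prescribed size. Their coverage theorem allows a wrong working correlation, but its conditions (C5) and (C6) require the sandwich to stabilize. They remark without proof that D-optimal selection meets their conditions, and they implement it through a modified sequential D-criterion.

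The remark has support in likelihood models. There, sequential D-optimal design makes the normalized information converge, and asymptotic normality follows (Pronzato, 2010; Freise, Gaffke and Schwabe, 2021). In GEE, however, the model-based information and the variance of the estimating function are different matrices. This leads us to ask how far the theorem of CWC extends when only the first is stable.

The answer depends on the misspecification ratio $\kappa$ of condition (A4) below, through

$$\psi(\kappa)=\frac{\kappa\log\kappa}{\kappa-1},\qquad \psi(1)=1 .$$

With $q$ effective variables, a critical value $\{\psi(\kappa)+o(1)\}q$ is valid for every selection rule that satisfies our conditions. The constant cannot be lowered, even for the modified D-criterion in a linear model whose model-based information is exactly proportional to the sample size. We also find the worst-case coverage at the transition, where $\kappa-1$ is of order $q^{-1/2}$.

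It is known that unstable designs can destroy normality (Lai and Wei, 1982), and that ties between bandit arms can cause this (Zhang, Janson and Murphy, 2020). Zhang, Janson and Murphy (2022) and Guo and Xu (2025) show failures of standard inference under adaptive sampling when the outcome model may be wrong. Here the mean model is correct, and we seek the exact worst case.

The closest upper bounds are the log-determinant inequalities for self-normalized martingales (de la Peña, Klass and Lai, 2009; Abbasi-Yadkori, Pál and Szepesvári, 2011; see Janz, 2026, for recent versions). In our setting the Gaussian mixture bound gives the constant $\inf_{s>0}(1+s)\log(1+\kappa/s)$. This equals the trivial constant $\kappa$ when $\kappa\le2$, whereas $\psi(2)\approx1.39$.

The closest lower bounds are those of Lattimore (2023) and Chen, Qian, Rakhlin and Zhivotovskiy (2026). The latter choose each new regressor orthogonal to the current score after whitening, and our example uses the same geometric idea. In those constructions an adversary controls the Gram matrix. In ours the Gram matrix is deterministic, and the D-criterion makes the choices.

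Section 2 describes the procedure and states the results. Section 3 gives two examples, and Section 4 is a discussion. All proofs are in the Appendix.

## 2. Methodology

### 2.1 Model

Subject $i$ has response $y_i\in\mathbb R^m$ and an $m\times p$ design matrix $X_i$. For a filtration $\{\mathcal F_i\}$, the matrix $X_i$ is $\mathcal F_{i-1}$-measurable and $y_i$ is $\mathcal F_i$-measurable. The error $e_i=y_i-h(X_i\beta_0)$ has conditional mean zero and conditional covariance $\Sigma_i$ given $\mathcal F_{i-1}$.

Let $A_i=\partial h^T(t)/\partial t$ at $t=X_i\beta$, and let $V_i=V(X_i\beta)$ be a given working covariance. Put

$$S_n(\beta)=\sum_{i\le n}X_i^TA_iV_i^{-1}\{y_i-h(X_i\beta)\},\qquad H_n=\sum_{i\le n}X_i^TA_iV_i^{-1}A_i^TX_i,$$

$$M_n=\sum_{i\le n}X_i^TA_iV_i^{-1}\Sigma_iV_i^{-1}A_i^TX_i .$$

Quantities written without an argument are evaluated at $\beta_0$. The set of effective variables is $\mathcal A=\{j:\beta_{0j}\ne0\}$, and $q=|\mathcal A|\ge1$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the order on symmetric matrices.

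### 2.2 Sequential estimation with shrinkage

Let $\tilde\beta_n$ solve $S_n(\beta)=0$, and let $\hat{\mathcal A}_n$ be the set of selected variables. Setting the other coordinates of $\tilde\beta_n$ to zero gives $\hat\beta_n$. The matrices $\hat H_n$ and $\hat M_n$ are evaluated at $\hat\beta_n$, with residual outer products in place of $\Sigma_i$. Let $\hat\Omega_n$ be the submatrix of $\hat H_n^{-1}\hat M_n\hat H_n^{-1}$ indexed by $\hat{\mathcal A}_n$, and let $\nu_n$ be its largest eigenvalue.

For a precision $d>0$ and a critical value $b>0$, the procedure stops at

$$N=\inf\{n\ge n_0:\ \nu_n\le d^2/b\}.$$

It reports the set $R_N$ of vectors $\beta$ that vanish outside $\hat{\mathcal A}_N$ and satisfy

$$(\beta-\hat\beta_N)_{\hat{\mathcal A}_N}^T\,\hat\Omega_N^{-1}\,(\beta-\hat\beta_N)_{\hat{\mathcal A}_N}\le d^2/\nu_N .$$

The critical value may depend on $|\hat{\mathcal A}_n|$; only its value at $q$ matters below. CWC use the quantile $\chi^2_{q,1-\alpha}$. To exclude accidental early stopping, we let $n_0\to\infty$ with $d^2n_0\to0$. The order of recruitment does not depend on $d$.

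We use the following conditions.

- **(A1)** The function $h$ is twice continuously differentiable, and $V$ is positive definite and continuously differentiable. For some $r>2$, both $\|X_i\|$ and $E(|e_i|^r\mid\mathcal F_{i-1})$ are bounded by a constant.
- **(A2)** Almost surely, $\tilde\beta_n$ exists and $\hat{\mathcal A}_n=\mathcal A$ for all large $n$, and $\tilde\beta_n\to\beta_0$.
- **(A3)** Almost surely $H_n/n\to H$, a non-random positive definite matrix.
- **(A4)** For constants $c>0$ and $\kappa\ge1$, we have $cV_i\preceq\Sigma_i\preceq c\kappa V_i$ for all $i$.

Thus $\kappa=1$ means that the working covariance is correct up to scale. We do not assume that $M_n/n$ converges.

### 2.3 A valid critical value

Let $\mathcal M(q,\kappa)$ be the class of continuous $\mathbb R^q$-valued martingales $Z$ with $Z_0=0$ and quadratic variation $C_t=\int_0^ta_s\,ds$, where $I\preceq a_s\preceq\kappa I$. Write $W(t)=Z_t^TC_t^{-1}Z_t$.

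**Lemma 1.** *For $Z\in\mathcal M(q,\kappa)$, $0<\lambda\le1$ and $x>0$,*

$$\mathrm{pr}\Big[\sup_{0<t\le1}tW(t)\ge(1+\lambda)\{\psi(\kappa)q+2x/\lambda\}\Big]\le e^{-x}.$$

**Theorem 1.** *Assume (A1)–(A4). If, for some integer $J\ge1$ and some $0<\lambda\le1$,*

$$b\ge\kappa^{1/J}(1+\lambda)\{\psi(\kappa)q+2\lambda^{-1}\log(J/\alpha)\},\tag{1}$$

*then $\liminf_{d\to0}\mathrm{pr}(\beta_0\in R_N)\ge1-\alpha$.*

For fixed $\kappa$ and $\alpha$, take $J=\lceil\sqrt q\,\rceil$ and $\lambda=(q^{-1}\log q)^{1/2}$. The right side of (1) is then $\psi(\kappa)q+O\{(q\log q)^{1/2}\}$.

### 2.4 Lower bounds for the modified D-criterion

A *linear pool* has identity link, working covariance $V=I$, and finitely many subject types. Type $k$ has a design matrix $X^{(k)}$ and a mean-zero error distribution with unit variances. Each type has an unlimited supply of independent subjects; in our examples a supply of order $d^{-2}$ would suffice. Variables are selected by the shrinkage rule $|\tilde\beta_{nj}|>\epsilon_n$, where $\epsilon_n\to0$ and $\epsilon_n(n/\log n)^{1/2}\to\infty$.

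For the identity link, the modified D-criterion of CWC is as follows. Let

$$\bar R_n=n^{-1}\sum_{i\le n}(y_i-X_i\hat\beta_n)(y_i-X_i\hat\beta_n)^T,$$

and let $g_k$ be the submatrix of $X^{(k)T}\bar R_n^{-1}X^{(k)}$ indexed by $\hat{\mathcal A}_n$. If $k_1,\dots,k_n$ are the types recruited so far, then

$$k_{n+1}\in\arg\max_k\ \det(G_n+g_k),\qquad G_n=\sum_{i\le n}g_{k_i}.\tag{2}$$

A pilot sample of fixed size is allowed. Ties, and steps at which (2) is undefined, may be resolved by any rule based on the past.

**Theorem 2.** *Fix $\kappa>1$ and $\varepsilon>0$. For all sufficiently large $q$ and all $p\ge q$, there is a linear pool with bounded errors such that the following hold for every $\beta_0$ with $\mathcal A=\{1,\dots,q\}$.*

*(i) Under every selection rule, (A1)–(A4) hold and $H_n=nH$.*

*(ii) Under uniform random sampling of types, $\mathrm{pr}(\beta_0\in R_N)\to\mathrm{pr}(\chi^2_q\le b)$ as $d\to0$.*

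*(iii) Under the D-criterion (2), every $b\le\{\psi(\kappa)-\varepsilon\}q$ gives*

$$\limsup_{d\to0}\mathrm{pr}(\beta_0\in R_N)\le\varepsilon .$$

Theorems 1 and 2 show that the smallest critical value valid under (A1)–(A4) is asymptotic to $\psi(\kappa)q$. Restricting the selection rule to (2) does not change this constant. Since $\chi^2_{q,1-\alpha}/q\to1<\psi(\kappa)$, the nominal procedure can have arbitrarily small coverage for any fixed $\kappa>1$.

The next result locates the transition. Let $\Phi$ be the standard normal distribution function, and let $\Phi(z_\alpha)=1-\alpha$.

**Theorem 3.** *Let $b=\chi^2_{q,1-\alpha}$, and let $\kappa=\kappa_q$ satisfy $(\kappa-1)\sqrt q\to\gamma\in[0,\infty)$. Every sequence of models and selection rules satisfying (A1)–(A4) has*

$$\liminf_{q\to\infty}\ \liminf_{d\to0}\ \mathrm{pr}(\beta_0\in R_N)\ge\Phi(z_\alpha-\gamma/\sqrt8).$$

*There are linear pools on which the D-criterion (2) satisfies (A1)–(A4) and*

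$$\limsup_{q\to\infty}\ \limsup_{d\to0}\ \mathrm{pr}(\beta_0\in R_N)\le\Phi(z_\alpha-\gamma/\sqrt8).$$

**Remark 1.** Put $\eta=(\kappa-1)/(\kappa+1)$, and suppose that $(1-\eta)V_i\preceq\Sigma_i\preceq(1+\eta)V_i$. Under random sampling, the ellipsoid based on the uncorrected variance $H_n^{-1}$ has worst-case limiting coverage $\mathrm{pr}\{(1+\eta)\chi^2_q\le b\}$. This also tends to $\Phi(z_\alpha-\gamma/\sqrt8)$. In this regime, adaptive selection can therefore cancel the whole benefit of the sandwich correction.

## 3. Examples

### 3.1 A two-period design

Instability already occurs with one parameter and normal errors. Take $m=2$, $p=q=1$, and two types, $X^{(1)}=(2,1)^T$ and $X^{(2)}=(1,2)^T$. One may think of giving the higher dose first or second. The errors are bivariate normal with unit variances. Their correlation is $\rho\in(0,1)$ for type 1 and $-\rho$ for type 2.

**Proposition 1.** *Under (2), $H_n=5n$. The proportion of type 1 subjects converges in distribution to an arcsine variable $Y$ on $[0,1]$, and $M_n/n$ converges in distribution to $5+4\rho(2Y-1)$. Moreover, $d^2N$ does not converge in probability to a constant.*

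Thus the modified D-criterion need not satisfy conditions (C5) and (C6) of CWC.

### 3.2 The worst-case pool

Put $\eta=(\kappa-1)/(\kappa+1)$ and $\theta=1-1/\kappa$. Fix an integer $L\le q$, a number $0<\delta<1$, and a finite $\delta$-net $\mathcal O$ of the $q\times q$ orthogonal matrices in operator norm. The types are the pairs $(l,O)\in\{1,\dots,L\}\times\mathcal O$. We call $l$ the *label*.

Let $o_1,\dots,o_L$ be the first $L$ columns of $O$, let $P_O$ project onto their span, and set

$$\Gamma_O=(1+\eta)(I-\theta P_O).$$

The eigenvalues of $\Gamma_O$ and of $2I-\Gamma_O$ lie in $\{1-\eta,1+\eta\}$.

The error vector consists of blocks $u,u',v,z_1,\dots,z_L\in\mathbb R^q$ and $z_0\in\mathbb R^{p-q}$. Let $\sigma$ and all coordinates of $\zeta,\zeta',\zeta'',z_0,\dots,z_L$ be independent fair signs. For type $(l,O)$, define

$$u=\sqrt2\,1\{\sigma=1\}\,\Gamma_O^{1/2}\zeta,\qquad u'=(2I-\Gamma_O)^{1/2}\zeta',$$

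$$v_l=\sigma,\qquad v_j=\sqrt2\,1\{\sigma=-1\}\,\zeta''_j\quad(j\ne l).$$

The error has mean zero and covariance $\operatorname{diag}(\Gamma_O,2I-\Gamma_O,I,\dots,I)$. If $\iota_l$ denotes the $l$th coordinate vector, then

$$vu^T=\iota_lu^T\quad\text{for every outcome.}\tag{3}$$

The first $q$ columns of the design matrix equal $I$ in block $u$, $-\delta O^T$ in block $v$, $-\delta I$ in block $z_l$, and zero elsewhere. The other columns equal $I$ in block $z_0$ and zero elsewhere. Hence every type has

$$X^TX=H=\operatorname{diag}\{(1+2\delta^2)I_q,\ I_{p-q}\}.$$

Finally, apply the orthogonal map $(u,u')\mapsto(u+u',u-u')/\sqrt2$ to the errors and to the rows of the design. All error variances become one. The estimator, the sandwich and the criterion (2) are invariant under this map, so we calculate in the original coordinates.

The example works as follows. All types tie to first order in (2), and the noise in $\bar R_n$ breaks the tie. By (3), this noise records the score accumulated under each label. The criterion then recruits a type whose variance is low in the directions of these past scores. When $L$ is large, a label is typically in use only briefly, so these directions cover nearly the whole history of the score. The sandwich thus becomes too small in the direction of the actual estimation error.

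## 4. Discussion

Convergence of the model-based information does not make the sandwich ellipsoid valid under adaptive selection. Given a bound on $\kappa$, Theorem 1 restores coverage by changing only the critical value. For large $q$, the necessary multipliers are about $1.22$, $1.39$, $2.01$ and $2.56$ at $\kappa=1.5$, $2$, $5$ and $10$. The sample size scales with $b/d^2$, so these factors also measure the cost of the repair.

The lower bounds are worst-case statements. Their pools have clusters of size $(L+2)q+p$, many types, non-normal errors and exact first-order ties. We let $d\to0$ before $q\to\infty$. The bounds concern sandwich-shaped ellipsoids, and other confidence sets may do better. We have not determined the worst-case coverage at fixed $q$, or the cost of dropping (A3).

## Appendix: Technical details

### Proof of Lemma 1

Put $K_t=C_t+(1-t)I=I+\int_0^t(a_s-I)\,ds$. We first show that

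$$\int_0^1\operatorname{tr}(K_t^{-1}a_t)\,dt\le\psi(\kappa)q.\tag{4}$$

This is immediate for $\kappa=1$, so let $\kappa>1$. The left side equals $\log\det K_1+\int_0^1\operatorname{tr}K_t^{-1}dt$.

By Weyl's inequality, each ordered eigenvalue $k(t)$ of $K_t$ starts at 1, is nondecreasing, and has Lipschitz constant $\kappa-1$. With $y=k(1)\in[1,\kappa]$, this gives $k(t)\ge\max\{1,\ y-(\kappa-1)(1-t)\}$. Therefore

$$\log y+\int_0^1\frac{dt}{k(t)}\le1+\frac{\kappa\log y-y+1}{\kappa-1}.$$

The right side increases on $[1,\kappa]$ and equals $\psi(\kappa)$ at $y=\kappa$. Summing over the eigenvalues proves (4).

Let $w_t=K_t^{-1}Z_t$ and $Q_t=Z_t^TK_t^{-1}Z_t$. Itô's formula gives

$$dQ_t=2w_t^TdZ_t+\{\operatorname{tr}(K_t^{-1}a_t)-w_t^T(a_t-I)w_t\}\,dt.\tag{5}$$

Set $\lambda_t=\lambda/(1+\lambda t)$, so that $\lambda_t'=-\lambda_t^2$, and let $Y_t=\int_0^t\lambda_sw_s^TdZ_s$. Since $|w_t|^2\le Q_t$ and $\lambda_t\le1$,

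$$\lambda_t^2w_t^Ta_tw_t\le\lambda_t^2Q_t+\lambda_tw_t^T(a_t-I)w_t .$$

Together with (4) and (5), this yields

$$\tfrac12\lambda_tQ_t\le Y_t-\tfrac12\langle Y\rangle_t+\tfrac12\lambda\psi(\kappa)q,\qquad 0\le t\le1 .$$

The process $\exp(Y-\langle Y\rangle/2)$ is a nonnegative supermartingale starting at 1. It therefore stays below $e^x$ with probability at least $1-e^{-x}$. On that event, $Q_t<(1+\lambda)\{\psi(\kappa)q+2x/\lambda\}$ throughout $[0,1]$.

Finally, $C_t\succeq tI$ implies $K_t\preceq C_t/t$, so $tW(t)\le Q_t$. ∎

### Reduction to a martingale

Put

$$\Omega=(H^{-1})_{\mathcal{AA}},\qquad \Pi=(c\Omega)^{-1/2}(H^{-1})_{\mathcal A\cdot},\qquad n_*=bc\|\Omega\|/d^2,$$

and define $W_n=(\Pi S_n)^T(\Pi M_n\Pi^T)^{-1}\Pi S_n$.

**Lemma 2.** *Assume (A1)–(A4). Almost surely,*

$$\nu_n=\{1+o(1)\}\,n^{-2}\|(H^{-1}M_nH^{-1})_{\mathcal{AA}}\|.\tag{6}$$

*As $d\to0$, with probability tending to one, $\beta_0\in R_N$ if and only if $W_N\le b+o_p(1)$. Moreover,*

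$$\limsup_{d\to0}\mathrm{pr}(\beta_0\notin R_N)\le\sup_{Z\in\mathcal M(q,\kappa)}\mathrm{pr}\Big\{\sup_{1\le t\le\kappa}W(t)\ge b\Big\}.\tag{7}$$

*Proof.* A martingale whose increments have a bounded moment of order greater than one is $o(n)$ almost surely. In particular, $\sum_{i\le n}|e_i|^2=O(n)$.

The derivative of $S_n(\beta)$ at $\beta_0$ is $-H_n$ plus such a martingale. By (A1) and uniform continuity, the derivative is $-nH+o(n)$ uniformly on shrinking neighbourhoods of $\beta_0$. The same argument gives $\hat H_n=nH+o(n)$ and $\hat M_n=M_n+o(n)$. Since $cH_n\preceq M_n\preceq c\kappa H_n$, we obtain (6) and

$$\tilde\beta_n-\beta_0=n^{-1}\{H^{-1}+o(1)\}S_n .$$

By (6), $1-o(1)\le N/n_*\le\kappa+o(1)$ almost surely. The increments of $M_n$ are bounded, so $\nu_{n-1}/\nu_n\to1$ and hence $d^2/\nu_N\to b$. Doob's inequality gives $S_N=O_p(\sqrt{n_*})$. The quadratic form defining $R_N$, evaluated at $\beta_0$, is thus $W_N+o_p(1)$. This proves the second assertion.

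For (7), let

$$Z^d_t=n_*^{-1/2}\Pi S_{\lfloor n_*t\rfloor},\qquad C^d_t=n_*^{-1}\Pi M_{\lfloor n_*t\rfloor}\Pi^T.$$

Since $c\Pi H\Pi^T=I$, conditions (A3) and (A4) give

$$(t-s)I-o(1)\preceq C^d_t-C^d_s\preceq\kappa(t-s)I+o(1),$$

uniformly over $s\le t$ in bounded intervals. Thus $C^d$ is tight with continuous limits. Square-integrable martingales starting at zero whose predictable variations have this property are tight (Jacod and Shiryaev, 2003, Theorem VI.4.13).

By (A1) and Burkholder's inequality, the jumps of $Z^d$ vanish in probability and $E|Z^d_t|^r$ is bounded in $d$. In any weak limit $(Z,C)$, the process $Z$ is therefore continuous, and $Z$ and $ZZ^T-C$ are martingales. So $Z\in\mathcal M(q,\kappa)$. The range of $N/n_*$ and the portmanteau theorem now give (7). ∎

### Proof of Theorem 1

For $T=\kappa^{j/J}$, $j=1,\dots,J$, the process $T^{-1/2}Z_{Tt}$ belongs to $\mathcal M(q,\kappa)$. Apply Lemma 1 to it with $x=\log(J/\alpha)$. By (1), the probability that $W$ reaches $b$ on $[\kappa^{(j-1)/J},\kappa^{j/J}]$ is at most $\alpha/J$. Sum over $j$ and use (7). ∎

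### The choices made by the D-criterion

Consider the pool of Section 3.2 under rule (2). Let $(l_i,O_i)$ be the type of subject $i$, write $P_i=P_{O_i}$, and define

$$T_l(n)=\sum_{i\le n}1\{l_i=l\}u_i,\qquad U_l(n)=\sum_{i\le n}z_{l,i}^Tu_i .$$

With $p,q,L,\kappa$ fixed, write $Y=o_*(1)$ if

$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathrm{pr}(|Y|>\varepsilon)=0\quad\text{for every }\varepsilon>0 .$$

The bounds that control the limit in $\delta$ below do not depend on $\beta_0$, $b$ or the tie-breaking rule.

**Lemma 3.** *Uniformly over $i\le n$ and $l\le L$,*

$$\{U_l(i-1)-U_{l_i}(i-1)\}_+=o_*(\sqrt n),\qquad |(I-P_i)T_l(i-1)|=o_*(\sqrt n).$$

*Proof.* Let $c_1$ denote constants that depend only on $p,q,L,\kappa$. Terms $O(\cdot)$ are almost sure bounds for fixed $\delta$. Put

$$r_n=(n^{-1}\log n)^{1/2},\quad \bar\Sigma=n^{-1}\sum_{i\le n}\Sigma_i,\quad \bar\Gamma=n^{-1}\sum_{i\le n}\Gamma_{O_i},\quad D=D_n=n^{-1}\sum_{i\le n}(e_ie_i^T-\Sigma_i).$$

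By Azuma's inequality and the Borel–Cantelli lemma, martingales with bounded increments are $O(nr_n)$. Hence $\tilde\beta_n-\beta_0=O(r_n)$, condition (A2) holds, and $D=O(r_n)$.

The cross terms between $e_i$ and $X_i(\hat\beta_n-\beta_0)$ in $\bar R_n$ are products of a martingale average and $\hat\beta_n-\beta_0$. It follows that $\bar R_n=\bar\Sigma+D+O(r_n^2)$, and so

$$\bar R_n^{-1}=\bar\Sigma^{-1}-\bar\Sigma^{-1}D\bar\Sigma^{-1}+O(r_n^2).$$

Use subscripts for the blocks of $D$. For $k=(l,O)$, put

$$F_k=OD_{vu}+D_{z_lu},\qquad g^\circ=\bar\Gamma^{-1}+2\delta^2I-\bar\Gamma^{-1}D_{uu}\bar\Gamma^{-1}.$$

The matrix $g^\circ$ does not depend on $k$. Block multiplication gives

$$g_k=g^\circ+\delta(F_k\bar\Gamma^{-1}+\bar\Gamma^{-1}F_k^T)+\delta^2E_k+O(r_n^2),\qquad\|E_k\|\le2\|D\|.$$

Consequently $n(G_n+g^\circ)^{-1}=(\bar\Gamma^{-1}+2\delta^2I)^{-1}+O(r_n)$, and the leading matrix is within $8\delta^2$ of $\bar\Gamma$. Expanding the log-determinant, we obtain

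$$\Big|\,n\log\frac{\det(G_n+g_k)}{\det(G_n+g^\circ)}-2\delta\operatorname{tr}F_k\Big|\le c_1\delta^2\|D\|+O(r_n^2).$$

By (3),

$$n\operatorname{tr}F_k=\sum_{j\le L}o_j^TT_j(n)+U_l(n).\tag{8}$$

The selected type therefore maximizes (8) to within

$$\Delta_n=c_1\delta n\|D_n\|+O(\log n).$$

The types form a product set, so each of the two terms in (8) is maximized to within $\Delta_n$.

Let $T=(T_1(n),\dots,T_L(n))$ have singular value decomposition $\sum_js_jx_jy_j^T$. Let $O'$ consist of the first $L$ columns of the selected matrix. The maximum of the first term of (8) over all orthogonal matrices is $\sum_js_j$. Restriction to the net loses at most $\delta\sum_js_j\le c_1\delta n\|D_n\|$. After enlarging $c_1$, we get

$$\tfrac12\sum_js_j|x_j-O'y_j|^2=\sum_js_j-\operatorname{tr}(O'^TT)\le\Delta_n .$$

Since $(I-P_{n+1})O'=0$,

$$\sum_l|(I-P_{n+1})T_l(n)|^2=\sum_js_j^2|(I-P_{n+1})x_j|^2\le2\|T\|\Delta_n\le2n\|D_n\|\Delta_n .$$

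Doob's inequality gives $E\max_{i\le n}\|iD_i\|^2\le c_1n$. Apply the preceding bounds at every stage up to $n$. The finitely many initial stages contribute $O(1)$, and both assertions follow. ∎

Let $\tau_l$ be the last $i\le n$ with $l_i=l$, and set $\tau_l=n$ if there is none. Define

$$\Lambda_n=n^{-2}\sum_{i\le n}(\tau_{l_i}-i).$$

**Lemma 4.** *There are numbers $\omega_L\to0$, depending only on $L$, such that $\limsup_{\delta\to0}\limsup_{n\to\infty}E\Lambda_n\le\omega_L$.*

*Proof.* The martingale $U=(U_1,\dots,U_L)$ has bounded increments. Their conditional covariance is $\mu I_L$, where $\mu=\operatorname{tr}\Gamma_O$ is the same for all types. By the martingale invariance principle, $(\mu n)^{-1/2}U(\lfloor nt\rfloor)$ converges weakly to a standard Brownian motion $B$ in $\mathbb R^L$.

Fix $\varepsilon\in(0,1)$ and $0<t<1-\varepsilon$. Let $\mathcal E_t(a)$ be the set of continuous paths for which some coordinate is within $a$ of the largest coordinate both at $t$ and at some time in $[t+\varepsilon,1]$. These sets are closed and decrease to $\mathcal E_t(0)$ as $a\downarrow0$. For $i=\lceil nt\rceil$, Lemma 3 gives

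$$\limsup_{\delta\to0}\limsup_{n\to\infty}\mathrm{pr}(\tau_{l_i}-i>\varepsilon n)\le\mathrm{pr}\{B\in\mathcal E_t(0)\}.$$

Now let $L\to\infty$. The largest coordinate at time $t$ has value $\{1+o_p(1)\}(2t\log L)^{1/2}$. The largest at time $t+\varepsilon$ has value $\{1+o_p(1)\}\{2(t+\varepsilon)\log L\}^{1/2}$. By the Markov property, each of these two coordinates subsequently moves by $O_p(1)$ before time 1. With probability tending to one, the second therefore exceeds the first throughout $[t+\varepsilon,1]$. Hence $\mathrm{pr}\{B\in\mathcal E_t(0)\}\to0$.

By the reverse Fatou lemma, the iterated upper limit of $E\Lambda_n$ is at most

$$\varepsilon+\int_0^{1-\varepsilon}\mathrm{pr}\{B\in\mathcal E_t(0)\}\,dt.$$

Take $\omega_L$ to be the infimum of this bound over $\varepsilon$. It tends to zero by dominated convergence. ∎

### Proof of Theorem 2

Part (i) follows from the construction, with $c=1-\eta$. The proof of (A2) in Lemma 3 does not use the selection rule. Under random sampling, $M_n/n$ and $d^2N$ converge to constants. The invariance principle then gives $W_N\to\chi^2_q$ in distribution, and Lemma 2 proves (ii). We prove (iii) in three steps.

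*Step 1: the stopping time.* Let

$$n=\Big\lfloor\frac{b(1+\eta+2\delta^2)}{(1+2\delta^2)^2d^2}\Big\rfloor .$$

An average of the $P_i$ has trace $L$, so its smallest eigenvalue is at most $L/q$. By (6), almost surely,

$$1-\theta L/q-o(1)\le N/n\le1+o(1).$$

Put

$$\tilde u_i=\frac{u_i}{\{(1+\eta)n\}^{1/2}},\quad \tilde T_l(i)=\frac{T_l(i)}{\{(1+\eta)n\}^{1/2}},\quad s=\sum_{i\le n}\tilde u_i,\quad \bar C=I-\frac\theta n\sum_{i\le n}P_i .$$

Since $H$ is block diagonal, $W_N$ involves only the effective blocks of $S_N$ and $M_N$. The first is $\sum_{i\le N}u_i+o_*(\sqrt n)$. The second is at most $(1+\eta)n\{\bar C+o_*(1)I\}$. As $\bar C\succeq I/\kappa$, it follows that

$$W_N^{1/2}\ge(s^T\bar C^{-1}s)^{1/2}-\sqrt\kappa\,\xi-o_*(1),\tag{9}$$

where $\xi$ is the maximum of $|\sum_{k<i\le n}\tilde u_i|$ over $(1-\theta L/q)n\le k\le n$. Doob's inequality gives $E\xi^2\le16\theta L$.

*Step 2: inner products.* Let $q'=q-\theta L$. For $0\le i\le i'\le n$,

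$$\{\tilde T_l(i')-\tilde T_l(i)\}^T\{\tilde T_{l'}(i')-\tilde T_{l'}(i)\}=1\{l=l'\}\frac{q'}n\,\#\{i<j\le i':l_j=l\}+\text{error},\tag{10}$$

and the error has $L^2$ norm at most $2\sqrt q$ for large $n$.

To see this, expand the product. The diagonal terms satisfy $|\tilde u_j|^2\le2q/n$ and have conditional mean $q'/n$. They contribute an error of norm at most $2q/\sqrt n$. The remaining terms form two martingales. Because $\operatorname{cov}(\tilde u_j\mid\mathcal F_{j-1})\preceq I/n$, each has variance at most $\sum_{j\le n}q(j-1)/n^2\le q/2$.

*Step 3: a test vector.* Let $f(t)=(1-\theta+\theta t)^{-1}$. On $[0,1]$ we have

$$1\le f\le\kappa,\qquad |f'|\le\kappa^2,\qquad \int_0^1f(t)\,dt=\psi(\kappa).$$

Set $f_l=f(\tau_l/n)$, $w(i)=\sum_lf_l\tilde T_l(i)$ and $w=w(n)$. By Lemma 3, $|(I-P_i)w|\le|w-w(i-1)|+o_*(1)$ uniformly in $i$. Thus

$$w^T\bar Cw=(1-\theta)|w|^2+\frac\theta n\sum_{i\le n}|(I-P_i)w|^2\le(1-\theta)|w|^2+\frac\theta n\sum_{i\le n}|w-w(i-1)|^2+o_*(1).$$

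Now apply (10) term by term. The coefficients $f_l$ depend on the whole path, but they are bounded by $\kappa$, which suffices to control the errors. For a remainder $\xi'$ with $E|\xi'|\le6\kappa^2L^2\sqrt q$, we obtain

$$\begin{aligned}
s^T\bar C^{-1}s&\ge2w^Ts-w^T\bar Cw\\
&\ge\frac{q'}n\sum_{j\le n}\Big\{2f_{l_j}-\frac{f_{l_j}^2}{f(j/n)}\Big\}-\xi'-o_*(1)\\
&=\frac{q'}n\sum_{j\le n}\Big[f(j/n)-\frac{\{f_{l_j}-f(j/n)\}^2}{f(j/n)}\Big]-\xi'-o_*(1)\\
&\ge q'\{\psi(\kappa)-\kappa^3\Lambda_n\}-\xi'-o_*(1).
\end{aligned}$$

Choose $L$ so that $\omega_L$ is sufficiently small in terms of $\kappa$ and $\varepsilon$. For all large $q$, the quantities $L/q$, $E|\xi'|/q$ and $E\xi^2/q$ are then also small. Finally choose $\delta$ to control the $o_*(1)$ terms. Lemma 4, Markov's inequality and (9) give

$$\liminf_{d\to0}\mathrm{pr}\big[W_N\ge\{\psi(\kappa)-\varepsilon/2\}q\big]\ge1-\varepsilon .$$

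Lemma 2 now yields (iii). ∎

### Proof of Theorem 3

As $q\to\infty$,

$$b=q+z_\alpha\sqrt{2q}+o(\sqrt q),\qquad \psi(\kappa)q=q+\tfrac12\gamma\sqrt q+o(\sqrt q).\tag{11}$$

*The bound for all selection rules.* Take any sequence $Z\in\mathcal M(q,\kappa)$. The martingale $|Z_t|^2-\operatorname{tr}C_t$ has variance $O(q)$ on $[0,\kappa]$. Hence $|Z_t|^2=qt+O_p(\sqrt q)$ uniformly on that interval.

By (4) and (5),

$$W(1)\le\psi(\kappa)q+2\int_0^1w_t^TdZ_t .$$

The matrices $a_t$ and $K_t$ are uniformly $I+o(1)$. The last term therefore has quadratic variation $2q\{1+o_p(1)\}$. After division by $\sqrt{2q}$, it is asymptotically standard normal by the martingale central limit theorem.

On $[1,\kappa]$, the Itô drift of $W$ is

$$\operatorname{tr}(C_t^{-1}a_t)-Z_t^TC_t^{-1}a_tC_t^{-1}Z_t,$$

which is uniformly $o_p(q)$. The interval has length $O(q^{-1/2})$, and the martingale part has quadratic variation $O_p(\sqrt q)$ on it. Thus $\sup_{1\le t\le\kappa}W(t)=W(1)+o_p(\sqrt q)$. The first assertion follows from (7) and (11).

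*The matching example.* Use the pool of Section 3.2 with $L=1$ and $p=q$. Choose $\delta_q$ so that the $o_*(1)$ terms in (9) and below are at most $1/q$, with probability at least $1-1/q$, for all small $d$. Then choose $d_q$ so small that this holds, that the errors in Lemma 2 are equally small, and that $n\ge q^2$. We may also require the coverage at $d_q$ to be within $1/q$ of its upper limit as $d\to0$.

We have $\bar C^{-1}\succeq I+\theta n^{-1}\sum_{i\le n}P_i$. Lemma 3 and (10) therefore give

$$\begin{aligned}
s^T\bar C^{-1}s&\ge|s|^2+\frac\theta n\sum_{i\le n}\{|s|^2-|s-\tilde T_1(i-1)|^2\}-o_*(1)\\
&=|s|^2+\tfrac12\gamma\sqrt q+o_p(\sqrt q).
\end{aligned}$$

Also,

$$|s|^2=q+O_p(1)+2\sum_{i\le n}\tilde u_i^T\tilde T_1(i-1).$$

By (10) and $\theta\to0$, the last martingale has predictable variation $2q\{1+o_p(1)\}$. Its squared increments have the predictable bound $8q|\tilde T_1(i-1)|^2/n$, which is uniformly $o_p(q)$. The conditional Lindeberg condition follows, so $(|s|^2-q)/\sqrt{2q}$ is asymptotically standard normal.

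Since $E\xi^2\le16\theta\to0$, inequality (9) yields

$$W_N\ge|s|^2+\tfrac12\gamma\sqrt q-o_p(\sqrt q).$$

Lemma 2 and (11) complete the proof. ∎

### Proof of Proposition 1

Both design vectors have squared length 5, so $H_n=5n$. Martingales with sub-Gaussian increments are $O\{(n\log n)^{1/2}\}$ almost surely. Hence (A1)–(A4) hold, with $\kappa=(1+\rho)/(1-\rho)$.

For large $n$, inversion of the $2\times2$ matrix $\bar R_n$ gives

$$g_1-g_2=3(\bar R_{n,22}-\bar R_{n,11})/\det\bar R_n .$$

As in the proof of Lemma 3,

$$n(\bar R_{n,22}-\bar R_{n,11})=\sum_{i\le n}(e_{i2}-e_{i1})(e_{i2}+e_{i1})+O(\log n).$$

For either type, a summand is distributed as $2(1-\rho^2)^{1/2}$ times a product of two independent standard normal variables. The summands are therefore independent and identically distributed.

By Donsker's theorem, the process $n^{-1}\#\{i\le nt:k_i=1\}$ converges weakly to $\int_0^t1\{B_s>0\}\,ds$, where $B$ is a standard Brownian motion. Lévy's arcsine law gives the limit of the proportion. The two types contribute $5+4\rho$ and $5-4\rho$ to $M_n$, which gives the limit of $M_n/n$.

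For the last assertion, take $n=\lfloor b/(25d^2)\rfloor$. By (6), the stopping inequality at stage $k$ is $k/n\ge\{1+o(1)\}M_k/k$. In particular, $n\le N\le9n$ for small $d$. With positive probability, $B$ is negative for a total time less than $1/4$ in $[0,9]$. Hence $N/n\ge5+\rho$ with probability bounded away from zero as $d\to0$. By symmetry, the same is true of $N/n\le5-\rho$. ∎
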